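# Null Controllability in Time $T$ Implies Stabilization in Time $T$ for Linear Systems with Conic Control Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite-dimensional linear systems whose control is confined to a closed convex cone. Such a system may need a positive time to reach the origin, however small its initial state. We prove that it is null controllable in time $T$ if and only if a continuous time-invariant feedback with values in the cone makes the origin stable and brings every state to it by time $T$. The same equivalence holds for polyhedral control sets containing zero. The feedback is derived from a family of convex optimal control problems. We also obtain local finite-time stabilization of every $C^2$ system whose linearization is null controllable with controls in the cone.

**Keywords:** Fixed-time stabilization, positive controls, minimal time, optimal control, Hamilton-Jacobi-Bellman inequality

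## 1. Introduction

A controllable linear system with unconstrained input can be stabilized in finite time, and even in fixed time, that is, with a settling time bounded on the whole state space. The standard tools are Lyapunov inequalities and homogeneity [1, 2, 13], and implicitly defined Lyapunov functions [8, 12, 14]. Weng, Chitour and Mason [16, 17] recently obtained finite-time stabilizers of the integrator chain by minimizing a convex homogeneous cost. They name fixed-time stabilization and robustness as the next questions for this approach.

The picture changes when the actuators act in one direction only, as thrusters, cables and heaters do. The control then takes values in a convex cone. Brammer [3] characterized null controllability in this setting, and asymptotically stabilizing feedbacks were constructed by Smirnov [15] and by Krastanov and Veliov [9]. For the linear-quadratic problem see [7], and for minimal times see [11]. The new feature is a waiting time $T^*$ that does not shrink with the initial state. For a unit harmonic oscillator that can only be pushed, $T^*=\pi$. Homogeneity of negative degree and the usual Lyapunov inequalities give settling times that tend to zero with the state, so they cannot apply when $T^*>0$. Coron's time-varying feedbacks [5] also require small-time controllability. To our knowledge, fixed-time stabilizability was open even for the oscillator.

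In this paper, we show that feedback loses nothing in worst-case time. For every closed convex cone and every $T>0$, null controllability in time $T$ is equivalent to global stabilization in time $T$ by a continuous time-invariant feedback (Theorem 12). Brammer's condition therefore characterizes fixed-time stabilizability. We also prove a local result for $C^2$ systems with null controllable linearization (Theorem 15). Results of a similar flavor, by other methods, are known for one-dimensional hyperbolic systems [6].

We borrow three ideas. From [16] we take the use of a convex value function and its Hamilton-Jacobi-Bellman (HJB) equation. From Korobov [8] we take the implicit choice of the horizon. In the spirit of [15], we represent states by vectors of the form $(A+\lambda I)^{-1}Bv$.

The main difficulty lies at infinity. Large states need high gains, and these gains must be lowered as the state decreases. If the trajectory misses the origin as a result, it pays the waiting time again. For a scalar nonnegative control, no time-to-go function with convex sublevel sets can overcome this (Proposition 16). We therefore use trajectories whose gain can be lowered while they keep shrinking, and let the largest admissible gain depend on the state.

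Section 2 builds these trajectories and the optimal control problems. Section 3 contains the HJB inequality, the feedback and the main theorems. Section 4 gives an example, and Section 5 closes with open questions.

### 1.1 Notations

We write $|\cdot|$ for Euclidean and operator norms, $\mathbb B$ for the closed unit ball, $y_+=\max\{y,0\}$ and $\langle x\rangle=(1+|x|^2)^{1/2}$. The polar of a cone $S$ is $S^\circ=\{p: p^\top x\le0\ \ \forall x\in S\}$. We set $0\cdot\infty=0$. The letters $c,C$ denote positive constants that depend only on the system and on $T$, unless stated otherwise.

Consider
$$\dot x=Ax+Bu,\qquad x\in\mathbb R^n,\quad u\in U\subset\mathbb R^m. \tag{1}$$

**Definition 1.** System (1) is *null controllable in time $T$* if every state can be steered to $0$ at time $T$ by an integrable $U$-valued control.

**Definition 2.** A continuous map $k:\mathbb R^n\to U$ with $k(0)=0$ *stabilizes (1) in time $T$* if the origin is Lyapunov stable for $\dot x=Ax+Bk(x)$, and every maximal solution is defined on $[0,\infty)$ and vanishes on $[T,\infty)$. The *settling time* $\mathcal T_k(x_0)$ is the supremum of the arrival times at $0$ of the solutions starting at $x_0$.

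## 2. Problem formulation and basic results

### 2.1 Statement of the problem

Let $U=K$ be a closed convex cone. Stabilization in time $T$ clearly implies null controllability in time $T$, and our aim is the converse.

Let $\mathcal N_\theta$ be the convex cone of states that can be steered to $0$ in time $\theta$. Set
$$T^*=\inf\{\theta>0:\mathcal N_\theta=\mathbb R^n\},\qquad \psi_p(t)=-B^\top e^{-A^\top t}p .$$
If $u$ steers $x_0$ to $0$ in time $\theta$, then
$$p^\top x_0=\int_0^\theta\psi_p(t)^\top u(t)\,dt. \tag{2}$$

**Lemma 3.** *One has $\mathcal N_\theta^\circ=\{p:\psi_p(t)\in K^\circ\ \forall t\in[0,\theta]\}$. Moreover, null controllability in time $\theta>0$, the equality $\mathcal N_\theta^\circ=\{0\}$ and the inequality $\theta>T^*$ are equivalent.*

**Proof.** The formula follows from (2). A convex cone is $\mathbb R^n$ exactly when its polar is trivial. The set $\{(\theta,p):p\in\mathcal N_\theta^\circ\}$ is closed in $(0,\infty)\times\mathbb R^n$. Hence, if $0<T^*<\infty$, compactness of the unit sphere gives $\mathcal N_{T^*}^\circ\ne\{0\}$. $\square$

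From now on we fix $T>T^*$ and put $\varepsilon=\min\{1,(T-T^*)/4\}$. We replace $\mathbb R^m$ by the span of $K$, and add one nonnegative input that does not act on the system. This leaves the cones $\mathcal N_\theta$ unchanged and ensures that
$$\operatorname{int}K\neq\emptyset,\qquad 0\notin\operatorname{int}K .$$

By Lemma 3, the pair $(A,B)$ is controllable. A Taylor expansion of order $n-1$ then gives, for every interval $I\subset[0,T]$,
$$\int_I|B^\top e^{\pm A^\top t}p|\,dt\ge c\,|I|^n|p|. \tag{3}$$
For $q\ne0$ the zeros of $\psi_q$ are isolated, so (2) yields the following property.

**(N)** If $q\in\mathcal N_\theta^\circ\setminus\{0\}$, and $x_0$ is steered to $0$ within time $\theta$ by a control that lies in $\operatorname{int}K$ on a set of positive measure, then $q^\top x_0<0$.

### 2.2 Two families of trajectories

Both families are indexed by the time to go $\tau\in[0,T]$.

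**Pulses.** The first family governs small states. Let $\mathcal Y$ be the nonempty open set of $y=(y_1,y_2)\in\mathbb R^m\times\mathbb R^n$ such that $|y|<1$ and
$$v_y(t):=y_1+B^\top e^{A^\top t}y_2\in\operatorname{int}K\qquad\forall t\in[0,T].$$
For $r\in(0,1)$, put $\varphi_r(t)=\exp(-1/t-t/r^2)$ and
$$\gamma(\tau,r,y)=-\int_0^\tau e^{-A(\tau-t)}B\varphi_r(t)v_y(t)\,dt .$$
Then
$$A\gamma+B\varphi_r(\tau)v_y(\tau)=-\partial_\tau\gamma, \tag{4}$$
so $\gamma$ is steered to $0$ in time $\tau$ by a control in $\operatorname{int}K$. We can write $p^\top\gamma=\xi^\top y$, where the second block of $\xi=\xi(\tau,r,p)$ is
$$-\Big(\int_0^\tau\varphi_r(t)e^{At}BB^\top e^{A^\top t}dt\Big)e^{-A^\top\tau}p. \tag{5}$$
In particular, $\xi\ne0$ if $\tau>0$ and $p\neq0$.

**Trajectories with adjustable gain.** The second family governs large states. Let $f_j(X)=(1+X/j)^{-1}$ for $1\le j\le n$, and let $\pi_h$ be the characteristic polynomial of $hA$. The $f_j$ form a basis of $\mathbb R[X]/(X^n)$, by a Vandermonde determinant. By continuity, they form a basis of $\mathbb R[X]/(\pi_h)$ for $h$ in some interval $[0,h_0]$ with $h_0>0$. By the Cayley-Hamilton theorem, there is thus a continuous $n\times n$ matrix $M(h)$ with
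$$hA\,f_j'(hA)=\sum_iM_{ij}(h)f_i(hA).$$
Let $M_0=\max|M(h)|$, $D=\operatorname{diag}(1,\dots,n)$ and $L=\max\{60,\ \varepsilon/h_0,\ 20n^2M_0\}$.

Let $E=\mathbb R^n\otimes\mathbb R^m=(\mathbb R^m)^n$, on which $n\times n$ matrices act through the first factor. For $z=(z_1,\dots,z_n)\in E$ and $\tau\le\varepsilon$, define
$$Y_\tau z=-\sum_jf_j(\tau A/L)Bz_j,\qquad U_\tau z=\frac L\tau\sum_jjz_j ,$$
the latter for $\tau>0$. For $\tau>\varepsilon$, put $Y_\tau=e^{-A(\tau-\varepsilon)}Y_\varepsilon$ and $U_\tau=0$. The map $\tau\mapsto Y_\tau$ is Lipschitz on $[0,T]$.

For $\tau>\varepsilon$ we have $AY_\tau=-\partial_\tau Y_\tau$. For $0<\tau<\varepsilon$, the identity $Af_j(\tau A/L)=\frac{jL}\tau(I-f_j(\tau A/L))$ gives $AY_\tau+BU_\tau=-\frac L\tau Y_\tau D$. Also $\partial_\tau Y_\tau=\frac1\tau Y_\tau M(\tau/L)$. Hence, for every real $\nu$,
$$AY_\tau+BU_\tau=\nu\,\partial_\tau Y_\tau-\frac1\tau Y_\tau\big(LD+\nu M(\tau/L)\big). \tag{6}$$
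Here $\nu$ is the speed of the index $\tau$. A positive speed lowers the gain $L/\tau$.

Since $\mathcal N_{T^*+\varepsilon}^\circ=\{0\}$, the separation theorem provides a polytope $V_0\subset\operatorname{int}K$ such that
$$0\in\operatorname{conv}\{e^{-At}Bv:\ 0\le t\le T^*+\varepsilon,\ v\in V_0\}. \tag{7}$$
For $s\in[0,T]$, let $V_s=V_0+c_1s\mathbb B$, with $c_1>0$ so small that $V_T\subset\operatorname{int}K$. Put $\alpha_s=(1+s/T)/(4n^2)$ and
$$P_s=\{w=(1,w_\perp)\in\mathbb R^n:|w_\perp|\le\alpha_s\},$$
$$Q_s=\operatorname{conv}\{w\otimes v:w\in P_s,\ v\in V_s\},\qquad\Sigma_s=\mathbb R_{\ge0}Q_s .$$
The compact sets $Q_s$ increase continuously with $s$. They do not contain $0$, since $z_1\in V_s$ for $z\in Q_s$. So $\Sigma_s$ is a closed convex cone.

On $P_s$, both $\sum_jw_j$ and $\sum_jjw_j$ are at least $1/2$. Thus, for $0<\tau\le\varepsilon$, the map $U_\tau$ sends $\Sigma_s\setminus\{0\}$ into $\mathbb R_{>0}V_s\subset\operatorname{int}K$.

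Let $z_p=z_p(\tau,s)$ be the projection of $Y_\tau^\top p$ onto $\Sigma_s$, and set $F(\tau,s,p)=\frac12|z_p|^2$. As a function of $Y_\tau^\top p$, the quantity $F$ is convex and $C^1$, with gradient $z_p$. Moreover $|z_p|=\max_{z\in Q_s}(p^\top Y_\tau z)_+/|z|$.

**Lemma 4.** *The following properties hold.*

1. *$|Y_\tau^\top p|\ge c\tau^{n-1}|p|$, and $Q_s+c\delta^2\mathbb B\subset Q_{s+\delta}$ for $0\le s<s+\delta\le T$.*
2. *$q^\top Y_\tau z<0$ for $q\in\mathcal N_\theta^\circ\setminus\{0\}$, $0<\tau\le\theta$ and $z\in Q_s$.*
3. *For $0<\tau<\varepsilon$ and $|\nu|\le1$,*
$$p^\top(AY_\tau+BU_\tau)z_p\le\nu\,\partial_\tau F-\frac L\tau F. \tag{8}$$
*For $\tau>\varepsilon$, the left-hand side equals $-\partial_\tau F$.*

**Proof.** The monomials $X^i$, $i<n$, have bounded coordinates in the basis $(f_j)$. Hence $|B^\top(\tau A^\top/L)^ip|\le C|Y_\tau^\top p|$ for $\tau\le\varepsilon$. Kalman's condition gives the first bound, which extends at once to $\tau>\varepsilon$.

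Let $w\in P_s$, $v\in V_s$ and $|b|\le1$. The set $Q_{s+\delta}$ contains $w\otimes v+c\delta\,w\otimes b$. For $j\ge2$ it contains $w\otimes v+c^2\delta^2e_j\otimes b$, the midpoint of the two points $(w\pm c\delta e_j)\otimes(v\pm c\delta b)$. The bases $(w,e_2,\dots,e_n)$ are uniformly well conditioned, so Item 1 follows by convexity.

Consider now $\dot w=-(LD+\nu M)w$ with $|\nu|\le1$ and $|M|\le M_0$, where $M$ may depend on time. At a point where $|w_\perp|=\alpha_sw_1>0$,
$$\frac d{dt}\big(|w_\perp|-\alpha_sw_1\big)\le(-L\alpha_s+4M_0)w_1<0 .$$
So this flow preserves $\mathbb R_{\ge0}P_s$ (trivially if $n=1$), and the induced flow on $E$ preserves $\Sigma_s$. Also $z^\top(LD+\nu M)z\ge\frac L2|z|^2$.

For Item 2, let $\tau$ decrease at unit speed. Keep $z$ constant while $\tau>\varepsilon$, and then let $\dot z=-\frac1\tau(LD-M(\tau/L))z$. By (6), $Y_\tau z$ solves (1) with control $U_\tau z$. We have $z\in\Sigma_s\setminus\{0\}$ and $|z|=O(\tau^{L/2})$. So the control is bounded, lies in $\operatorname{int}K$ once $\tau<\varepsilon$, and steers the state to $0$. Now apply (N).

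For Item 3, the vector $Y_\tau^\top p-z_p$ is an outer normal to $\Sigma_s$ at $z_p$. Invariance of $\Sigma_s$ gives
$$p^\top Y_\tau(LD+\nu M)z_p\ge z_p^\top(LD+\nu M)z_p\ge LF .$$
Since $\partial_\tau F=p^\top(\partial_\tau Y_\tau)z_p$, inequality (8) follows from (6). The case $\tau>\varepsilon$ is immediate. $\square$

Finally, introduce the compact sets
$$Z_\theta=\operatorname{conv}\{Y_\tau z:\ \tau,s\ge0,\ \tau+s\le\theta,\ z\in Q_s\}.$$
Since $Y_{\varepsilon+t}(e_1\otimes v)=-f_1(\varepsilon A/L)e^{-At}Bv$, relation (7) gives $0\in Z_{T^*+2\varepsilon}$. We may therefore set
$$T_\sharp=\min\{\theta\ge0:0\in Z_\theta\},\qquad\bar T=T_\sharp+\varepsilon<T .$$

### 2.3 Dual approach

We write the state as a superposition of the above trajectories and penalize their amplitudes quadratically. It is convenient to start from the dual functional.

Let $d(y)=\operatorname{dist}(y,\partial\mathcal Y)$ and $d\lambda=e^{-1/d(y)}d\tau\,dr\,dy$. For $0<\theta\le T$, set
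$$G_0(\theta,p)=\frac12\int(\theta-\tau)_+^2(p^\top\gamma)_+^2\,d\lambda,$$
$$u_0(\theta,p)=\int(\theta-\tau)_+^2(p^\top\gamma)_+\,\varphi_r(\tau)v_y(\tau)\,d\lambda .$$

Let $\rho(\sigma)=\sigma_+^5e^{1/(\varepsilon-\sigma)}$ for $\sigma<\varepsilon$, and $\rho(\sigma)=\infty$ for $\sigma\ge\varepsilon$. Let $\beta=0$ on $[0,1]$, $\beta=1$ on $[2,\infty)$, and $\beta(1+t)=3t^2-2t^3\ge t^2$ for $t\in[0,1]$. For $0<\theta<\bar T$ and $0<\omega<\varepsilon/4$, write
$$\sigma=\theta-\tau-s,\qquad a_1=\sigma_+^2\min\{\tau,\varepsilon\}^2,\qquad a_2=\rho(\sigma)\beta(\tau/\omega).$$
Integrating over $\tau,s>0$ with $\tau+s<\theta$, define
$$G(\theta,\omega,p)=G_0+\iint(a_1+a_2)F\,d\tau\,ds,$$
$$u(\theta,\omega,p)=u_0+\iint(a_1+a_2)U_\tau z_p\,d\tau\,ds .$$

The weight $a_2$ allows arbitrarily large amplitudes, but only with gains at most $L/\omega$. The function $G$ takes values in $[0,\infty]$ and is lower semicontinuous, by Fatou's lemma. It is convex and positively homogeneous of degree two in $p$, nondecreasing in $\theta$ and nonincreasing in $\omega$.

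**Lemma 5.** *The function $G_0$ is $C^1$ and satisfies $\partial_\theta G_0\ge\frac2TG_0$. It vanishes exactly when $p\in\mathcal N_\theta^\circ$, and then $G$ vanishes too. If $G_0(\theta,p)>0$ and $p'\ne p$, then $G_0(\theta,\cdot)$ is not affine on $[p,p']$.*

**Proof.** The first claim is clear. If $p\in\mathcal N_\theta^\circ$, then $G_0=G=0$ by (N) and Lemma 4.

Conversely, suppose $G_0=0$. Then $p^\top\gamma\le0$ whenever $\tau<\theta$. Take $y=(v,0)$, divide by $\int_0^\tau\varphi_r$, and let $r\to0$. The normalized pulses concentrate at $t=0$, so $\psi_p(\tau)^\top v\le0$. Thus $p\in\mathcal N_\theta^\circ$.

If $G_0$ is affine on $[p,p']$, then $(p-p')^\top\gamma=0$ on the open set where $\tau<\theta$ and $p^\top\gamma>0$. If this set is nonempty, (5) forces $p=p'$. $\square$

**Lemma 6.** *Let $0<\delta\le\varepsilon/8$, $\tau_1\ge\omega$, $s_1\ge0$ and $\theta-\tau_1-s_1\ge\varepsilon-\delta$. If $p^\top Y_{\tau_1}z\ge0$ for some $z\in Q_{s_1}$, then*
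$$G(\theta,\omega,p)\ge c\,\tau_1^{5n}e^{1/(5\delta)}|p|^2 .$$

**Proof.** Put $l=\delta^2\tau_1^{n-1}$. By Lemma 4, some $z'\in Q_{s_1+\delta}$ satisfies $p^\top Y_{\tau_1}z'\ge cl|p|$. As $Y_\tau$ is Lipschitz, we get $F\ge cl^2|p|^2$ on the rectangle
$$s_1+\delta\le s\le s_1+2\delta,\qquad\tau_1+c'l\le\tau\le\tau_1+2c'l ,$$
where $c'$ is a small constant with $2c'l\le\delta$. On this rectangle, $\beta(\tau/\omega)\ge cl^2$ and $\sigma\ge\varepsilon-4\delta\ge\varepsilon/2$, so that $\rho(\sigma)\ge ce^{1/(4\delta)}$. Hence $G\ge c\,\delta\,l^5e^{1/(4\delta)}|p|^2$, which implies the claim. $\square$

**Corollary 7.**

1. *The set $\mathcal D=\{(\theta,\omega,p):p\ne0,\ G<\infty\}$ is open. Locally in $\mathcal D$, there is $\delta>0$ such that $F=0$ whenever $\tau\ge\omega$ and $\sigma\ge\varepsilon-\delta$. On $\mathcal D$, the function $G$ is $C^1$, and $u$ is continuous with values in $K$.*
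2. *$\inf_{|p|=1}G(\theta,\omega,p)\to\infty$ as $\theta\to\bar T$ and $\omega\to0$.*

**Proof.** At a point of $\mathcal D$, Lemma 6 with $\delta$ small shows that $p^\top Y_\tau z<0$ on the compact set $\{\tau\ge\omega,\ s\ge0,\ \sigma\ge\varepsilon-\delta,\ z\in Q_s\}$. This persists for nearby $(\theta,\omega,p)$. So $\rho$ can locally be replaced by a finite $C^1$ function, and Item 1 follows.

For Item 2, it suffices to treat a fixed $p\ne0$, by monotonicity, lower semicontinuity and compactness. We claim that, for every small $\delta$, there are $\tau_1\ge\delta^3$, $s_1\ge0$ and $z\in Q_{s_1}$ with
$$\tau_1+s_1\le T_\sharp+\delta/2,\qquad p^\top Y_{\tau_1}z\ge0 .$$
Lemma 6 then gives $G\ge c\delta^{15n}e^{1/(5\delta)}|p|^2$ for $\theta\ge\bar T-\delta/2$ and $\omega\le\delta^3$, as required.

To prove the claim, write $0\in Z_{T_\sharp}$ as a combination, with positive coefficients, of points $Y_\tau(w\otimes v)$.

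- If a term with $\tau>0$ has nonnegative product with $p$, use that term.
- If a term with $\tau=0$ has positive product with $p$, use it with $\tau$ replaced by $\delta^3$.
- Otherwise all the products vanish, and all terms have $\tau=0$. Since $Y_0(w\otimes v)=-(\sum_jw_j)Bv$, we get $Bv=0$ for some $v\in V_{T_\sharp}$. Take $z=e_1\otimes v$ and $\tau_1=\delta^3$. $\square$

We now define
$$W(\theta,\omega,x)=\sup_p\{p^\top x-G(\theta,\omega,p)\}.$$

**Proposition 8.** *For $x\neq0$, the function $W$ is continuous with values in $[0,\infty]$. Where $0<W<\infty$, the supremum is attained at a unique $p$, which depends continuously on $(\theta,\omega,x)$. At such points $W$ is $C^1$ and*
$$x=\nabla_pG,\quad W=G=\tfrac12p^\top x,\quad\nabla_xW=p,\quad\partial_\theta W=-\partial_\theta G<0,\quad\partial_\omega W=-\partial_\omega G\ge0 .$$
*The same holds with $G_0$ in place of $G$.*

**Proof.** For fixed $p$, the function $G$ is continuous with values in $[0,\infty]$, by Corollary 7. Hence $W$ is lower semicontinuous.

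Suppose that $q^\top x\ge0$ for some $q\in\mathcal N_\theta^\circ\setminus\{0\}$. For every $p$, we have $G(\theta,\omega,p+tq)\to0$ as $t\to\infty$. Indeed, by (N) and Lemma 4, the term in $a_2$ vanishes for large $t$ by compactness, and the other terms tend to zero by dominated convergence. Thus $W\ge p^\top x$ for every $p$, so $W=\infty$.

The remaining triples form an open set. On it, the sets $\{p:p^\top x\ge G_0(\theta,p)\}$ are locally uniformly bounded. Otherwise a limit of $p/|p|$ would be a unit vector $q$ with $G_0(\theta,q)=0$ and $q^\top x\ge0$, contrary to Lemma 5. Since $G$ is lower semicontinuous, the supremum is attained and $W$ is upper semicontinuous. This proves continuity.

If $0<W<\infty$, homogeneity shows that every maximizer satisfies $W=G=\frac12p^\top x$. It therefore lies in $\mathcal D$, and $G_0>0$ there. Lemma 5 gives uniqueness and $\partial_\theta G>0$. Uniqueness and local boundedness give continuity of $p$, and the formulas follow from the envelope theorem. The argument for $G_0$ is the same. $\square$

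Where $0<W<\infty$, the function $W$ is the value of the convex problem
$$\min\ \frac12\int\frac{\mu^2}{(\theta-\tau)_+^2}\,d\lambda+\frac12\iint\frac{|\zeta|^2}{a_1+a_2}\quad\text{subject to}\quad x=\int\mu\gamma\,d\lambda+\iint Y_\tau\zeta ,$$
over $\mu\ge0$ and $\zeta(\tau,s)\in\Sigma_s$. Indeed, Young's inequality bounds the cost below by $W$, with equality for $\mu=(\theta-\tau)_+^2(p^\top\gamma)_+$ and $\zeta=(a_1+a_2)z_p$. The vector $u(\theta,\omega,p)$ is the initial value of the corresponding superposed control.

## 3. Main results

### 3.1 Hamilton-Jacobi-Bellman inequality

The last term of the next inequality is what allows the largest gain to decrease along trajectories.

**Proposition 9.** *There is $\omega_0\in(0,\varepsilon/4)$ with the following property. Let $\omega<\omega_0$, $G(\theta,\omega,p)=\frac12$ and $|p|\ge\exp(-\omega^{-1/3})$. Then $x=\nabla_pG$ and $u=u(\theta,\omega,p)$ satisfy*
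$$p^\top(Ax+Bu)\le-\partial_\theta G-\tfrac12|\partial_\omega G|. \tag{9}$$

**Proof.** We integrate by parts in $\tau$ in each of the three contributions to the left-hand side. All boundary terms vanish. By (4), the pulses contribute
$$p^\top(A\nabla_pG_0+Bu_0)=-\partial_\theta G_0. \tag{10}$$

For the weight $a_1$, use (8) with $\nu=-1$. Its contribution is at most
$$-\iint\partial_\theta a_1\,F-(L-2)\iint_{\tau<\varepsilon}\tau\sigma_+^2F. \tag{11}$$

For the weight $a_2$, take $\nu=1$ for $\tau\le2\omega$, $\nu=-1$ for $\tau\ge4\omega$, and $\nu$ affine in between. Corollary 7 justifies the integration by parts. The contribution is at most $-\iint JF$, where
$$J=\nu'\rho\beta-\nu\rho'\beta+\frac\nu\omega\rho\beta'+\mathbf 1_{\tau<\varepsilon}\frac L\tau\rho\beta .$$
We have $\partial_\theta a_2=\rho'\beta$. Where $\beta'\ne0$, we have $\nu=1$ and $|\partial_\omega a_2|\le2\rho\beta'/\omega$. Hence
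$$J\ge\partial_\theta a_2+\tfrac12|\partial_\omega a_2|+\mathbf 1_{\omega<\tau<4\omega}\,\beta\Big[\Big(\frac L4-1\Big)\frac\rho\omega-2\rho'\Big]. \tag{12}$$

It remains to control the bracket where $F>0$, $\tau>\omega$ and $\sigma>0$. At such a point $\delta:=\varepsilon-\sigma$ is positive. If $\delta\le\varepsilon/8$, Lemma 6 gives
$$e^{1/(5\delta)}\le C\omega^{-5n}\exp(2\omega^{-1/3}).$$
In all cases $1/\delta\le C\omega^{-1/3}$, so $\delta^{-2}\le1/\omega$ if $\omega_0$ is small. Therefore
$$2\rho'=\Big(\frac{10}\sigma+\frac2{\delta^2}\Big)\rho\le\Big(\frac{10}\sigma+\frac2\omega\Big)\rho .$$

If $\sigma\ge\omega$, the bracket is nonnegative because $L\ge60$. If $\sigma<\omega$, it is at least $-10\rho/\sigma\ge-C\omega^2\sigma^2\ge-\tau\sigma^2$, for $\omega_0$ small. This deficit is absorbed by the last term of (11). Adding the three contributions gives (9). $\square$

We also need bounds whose constants do not depend on $\omega$.

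**Lemma 10.** *For each $\theta_0\in(0,\bar T)$, there are a constant $\kappa$ and a linear form $\ell$ with the following property. If $\theta\le\theta_0$ and $G(\theta,\omega,p)=\frac12$, then $x=\nabla_pG$ and $u=u(\theta,\omega,p)$ satisfy*
$$|Ax+Bu|\le\frac{\kappa\langle x\rangle}\omega,\qquad\langle x\rangle\le\kappa(1+\ell(x)_+),\qquad\ell(Bu)\le\frac\kappa\omega. \tag{13}$$

**Proof.** Constants here may depend on $\theta_0$. Put $\delta=\frac12\min\{\varepsilon,\bar T-\theta_0\}$ and $\theta_1=\theta_0-\varepsilon+\delta<T_\sharp$.

Let $x^\sharp,u^\sharp$ be the contributions to $x,u$ of the weight $a_2$ on the region $\sigma>\varepsilon-\delta$. Let $\mu$ be the integral of $a_2|z_p|$ over this region. Then $|x^\sharp|\le C\mu$ and $|u^\sharp|\le C\mu/\omega$.

The remaining weights are bounded, and so is $a_1|U_\tau|^2$. The Cauchy-Schwarz inequality and $G=\frac12$ therefore give
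$$|x-x^\sharp|\le C,\qquad|u-u^\sharp|\le C/\omega .$$

On the region considered, $\tau+s<\theta_1$. If $\theta_1\le0$, the region is empty and we take $\ell=0$. Otherwise $0\notin Z_{\theta_1}$, and we choose $\ell\ge1$ on $Z_{\theta_1}$. Then
$$\mu\le C\ell(x^\sharp)\le C(1+\ell(x)_+),$$
which gives the first two inequalities.

For $v\in V_{\theta_1}$, we have $-Bv=Y_0(e_1\otimes v)\in Z_{\theta_1}$. Since $u^\sharp\in\mathbb R_{\ge0}V_{\theta_1}$, it follows that $\ell(Bu^\sharp)\le0$. This gives the third inequality. $\square$

### 3.2 Implicit feedback expression

Let $\kappa_1(\theta_0)$ be the least constant, not smaller than $1$, for which the first inequality in (13) holds. It is nondecreasing in $\theta_0$. For a small $c_0>0$, define
$$\eta(\theta)=c_0\int_\theta^{\bar T}\frac{t-\theta}{\kappa_1(t)}\,dt,\qquad R(\theta,x)=\frac1{\eta(\theta)}+\log\langle x\rangle,\qquad\omega(\theta,x)=R^{-3}.$$
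The function $\eta$ is $C^1$ and decreases to $0$ as $\theta\to\bar T$. It satisfies $\eta\le c_0T^2/\kappa_1$ and $|\eta'|\le c_0T$. Since $|\partial_\theta\omega|\le3\eta^2|\eta'|$, we can fix $c_0$ so that
$$\omega<\omega_0,\qquad-\tfrac14\le\partial_\theta\omega\le0,\qquad3\kappa_1(\theta)/R\le\tfrac14. \tag{14}$$

**Proposition 11.** *For $x\ne0$, the equation*
$$W(\theta,\omega(\theta,x),x)=\tfrac12 \tag{15}$$
*has a unique solution $\theta=\Theta(x)\in(0,\bar T)$, and $\Theta$ is $C^1$ on $\mathbb R^n\setminus\{0\}$. Let $p(x)$ be the associated maximizer, and set*
$$k(x)=u\big(\Theta(x),\omega(\Theta(x),x),p(x)\big),\qquad k(0)=0 .$$
*Then $k:\mathbb R^n\to K$ is continuous, and*
$$\nabla\Theta(x)^\top(Ax+Bk(x))\le-1\quad(x\ne0),\qquad\limsup_{x\to0}\Theta(x)\le T^*<\bar T. \tag{16}$$

**Proof.** *Definition of $\Theta$.* The left-hand side of (15) is continuous and nonincreasing in $\theta$. It tends to $\infty$ as $\theta\to0$, because $G\to0$ for every $p$. It tends to $0$ as $\theta\to\bar T$, by Corollary 7. By Proposition 8, its derivative at a solution is negative. So $\Theta$ is well defined and $C^1$, and $k$ is continuous away from $0$.

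*Decay of $\Theta$.* We have $G=\frac12$ and $p^\top x=1$. Hence $|p|\ge1/|x|\ge e^{-R}$, and Proposition 9 applies. Write $\dot x=Ax+Bk(x)$. By (13) and (14),
$$|\nabla_x\omega^\top\dot x|\le3R^{-4}\frac{|\dot x|}{\langle x\rangle}\le\frac{3\kappa_1}R\le\frac14 .$$
Differentiating (15) and using (9), we obtain
$$\big(\partial_\theta G+|\partial_\omega G||\partial_\theta\omega|\big)\dot\Theta=p^\top\dot x+|\partial_\omega G|\,\nabla_x\omega^\top\dot x\le-\partial_\theta G-\tfrac14|\partial_\omega G| .$$
Since $|\partial_\theta\omega|\le\frac14$, this gives $\dot\Theta\le-1$.

*Behavior at the origin.* If $\bar T\le T^*$, then $G$ would vanish identically at a nonzero element of $\mathcal N_{T^*}^\circ$, contrary to Corollary 7. So $T^*<\bar T$.

Let $x_j\to0$, and put $\theta_j=\Theta(x_j)$ and $p_j=p(x_j)$. Then $|p_j|\to\infty$. Pass to any subsequence along which $\theta_j\to\theta$ and $p_j/|p_j|\to q$. If $\theta>0$, homogeneity gives $G_0(\theta,q)=0$, so $q\in\mathcal N_\theta^\circ$. In all cases $\theta\le T^*$, which proves (16).

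In particular, $\omega(\theta_j,x_j)$ stays away from $0$. By Item 2 of Lemma 4 and compactness, the term in $a_2$ vanishes for large $j$. The Cauchy-Schwarz inequality then gives
$$|k(x_j)|^2\le C\int_{p_j^\top\gamma>0}(\theta_j-\tau)_+^2\,d\lambda+C\iint_{z_{p_j}\ne0}(\theta_j-\tau-s)_+^2\,d\tau\,ds .$$
For $0<\tau<\theta$, the conditions defining the two domains eventually fail, by (N) and Lemma 4. For $\tau>\theta$, the weights eventually vanish. Hence $k(x_j)\to0$ by dominated convergence. $\square$

### 3.3 Fixed-time stabilization

**Theorem 12.** *Let $U=K$ be a closed convex cone and let $T>0$. System (1) is null controllable in time $T$ if and only if some continuous feedback $k:\mathbb R^n\to K$ stabilizes it in time $T$. In that case, $k$ can be chosen of class $C^\infty$ on $\mathbb R^n\setminus\{0\}$ and such that*
$$\limsup_{x\to0}\mathcal T_k(x)=T^* .$$

**Proof.** Assume null controllability in time $T$, so that $T>T^*$. Take $k$ from Proposition 11.

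*Step 1: arrival at the origin.* Let $x_0\ne0$ and $\Theta(x_0)\le\theta_0<\bar T$. Until a solution from $x_0$ reaches $0$, we have $0<\Theta(x(t))\le\Theta(x_0)-t$. Thus
$$1/\omega\le\big(1/\eta(\theta_0)+\log\langle x\rangle\big)^3\le C_{\theta_0}\langle x\rangle ,$$
and Lemma 10 gives
$$\frac d{dt}\ell(x)\le C_{\theta_0}\langle x\rangle\le C_{\theta_0}(1+\ell(x)_+).$$
By Gronwall's lemma, $\langle x(t)\rangle\le C_{\theta_0}\langle x_0\rangle$. So the solution cannot blow up, and it reaches $0$ by time $\Theta(x_0)<\bar T$. By (16) and the continuity of $\Theta$, a single $\theta_0$ serves for all nonzero $x_0$ in a given bounded set.

*Step 2: stability.* Consider solutions $x_j$ with $0\ne x_j(0)\to0$, extended by zero after their first arrival at $0$. By Step 1 they are uniformly bounded, hence equi-Lipschitz. By (16), every limit $x$ is a closed-loop solution with $x(0)=0$ and $x(t)=0$ for $t\ge T^*$.

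If $T^*=0$, then $x\equiv0$. Otherwise take $q\in\mathcal N_{T^*}^\circ\setminus\{0\}$. By (2),
$$\int_0^{T^*}\psi_q(t)^\top k(x(t))\,dt=0 .$$
The integrand is nonpositive, so it vanishes. Now $k(x)$ is an integral of vectors in $\operatorname{int}K\cup\{0\}$, and $\psi_q(t)\in K^\circ\setminus\{0\}$ for almost every $t$. Hence $k(x(t))=0$ on $[0,T^*]$, and again $x\equiv0$.

Thus $x_j\to0$ uniformly. No solution can leave the origin either, since its time shifts would contradict this convergence. Therefore $k$ stabilizes (1) in time $\bar T$.

*Step 3: smoothing.* We use Kurzweil's converse theorem [4, 10], in the following form. Suppose that the origin is stable for a continuous vector field, and that the solutions from each bounded set are uniformly bounded and converge uniformly to $0$. Then there is a smooth, proper, positive definite function $\Phi$ whose derivative along the field is negative away from $0$. Steps 1 and 2 verify these assumptions.

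A partition of unity on $\mathbb R^n\setminus\{0\}$ gives smooth $K$-valued maps that approximate $k$ within any positive continuous tolerance. Choose such a map $\tilde k$ with $|\tilde k(x)-k(x)|\le|x|$ and, along $Ax+B\tilde k(x)$,
$$\dot\Phi<0,\qquad\dot\Theta\le-1+(1-\bar T/T)\min\{1,|x|\}.$$
Set $\tilde k(0)=0$. The first inequality gives stability and boundedness of solutions. The second gives $\mathcal T_{\tilde k}\le T$ and, together with stability, $\limsup_{x\to0}\mathcal T_{\tilde k}(x)\le T^*$.

Conversely, if $\mathcal T_{\tilde k}\le\theta$ near $0$, then the cone $\mathcal N_\theta$ is $\mathbb R^n$. So the upper limit equals $T^*$. $\square$

**Corollary 13.**

1. *Let $U=K$ be a closed convex cone with nonempty interior. Then (1) can be stabilized in some time $T<\infty$ if and only if $(A,B)$ is controllable and $A^\top$ has no real eigenvector $q$ with $B^\top q\in K^\circ$.*
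2. *Let $U$ be a convex polyhedron containing $0$, and let $T>0$. Then (1) is null controllable in time $T$ if and only if it can be stabilized in time $T$.*

**Proof.** By Brammer's theorem [3], the condition in Item 1 holds exactly when every point of a neighborhood of $0$ can be steered to $0$ in finite time. Since the $\mathcal N_\theta$ are increasing convex cones, this means $T^*<\infty$.

For Item 2, write $U=S+K$, where $S$ is a polytope and $K\subset U$ is the recession cone. If $q\in\mathcal N_T^\circ\setminus\{0\}$, then (2) bounds $q^\top x_0$ above on the states steerable to $0$ in time $T$ by $U$-valued controls. So null controllability in time $T$ with $U$ implies the same property with $K$, and Theorem 12 applies. $\square$

### 3.4 Nonlinear systems

Near the origin, the pulses alone suffice. Let $W_0(\theta,\cdot)$ be the conjugate of $G_0(\theta,\cdot)$. Since $G_0(T,\cdot)$ is positive definite, $\Omega=\{x:W_0(T,x)<\frac12\}$ is a bounded open neighborhood of $0$.

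On $\Omega\setminus\{0\}$, define $\Theta_0$ by $W_0(\Theta_0(x),x)=\frac12$. Put $k_0=u_0(\Theta_0,p)$, where $p$ is the maximizer, and $k_0(0)=0$. By Proposition 8, identity (10) and the proof of Proposition 11,
$$\nabla\Theta_0=\frac p{\partial_\theta G_0},\qquad\nabla\Theta_0^\top(Ax+Bk_0)=-1,\qquad\limsup_{x\to0}\Theta_0\le T^* .$$

**Lemma 14.** *For every $\alpha\in(0,1)$ and $x\in\Omega\setminus\{0\}$,*
$$|k_0(x)|\le C_\alpha|x|^{1-\alpha},\qquad|\nabla\Theta_0(x)|\le C_\alpha|x|^{-1-\alpha},\qquad|x|\le Ce^{-1/\Theta_0(x)} .$$

**Proof.** Let $\theta=\Theta_0(x)$. Put $t_*=\min\{\tau,r\}$ and $H=\max_{[0,\tau]}\varphi_r=\varphi_r(t_*)\le e^{-1/t_*}$. On $[t_*/(1+t_*),t_*]$ we have $\varphi_r\ge H/e$. So (3), the Cauchy-Schwarz inequality and (5) give
$$|\xi|\ge cHt_*^{4n}|p|\ge c_\alpha H^{1+\alpha}|p| .$$

Fix $(\tau,r)$ such that $\mathcal A=\{y\in\mathcal Y:\xi^\top y\ge0\}$ is nonempty. Let $y_*$ maximize $d$ on $\mathcal A$, and put $d_*=d(y_*)\le1$. On the ball of radius $d_*^2/2$ about $y_*$, we have $e^{-1/d}\ge e^{-1-1/d_*}$. Hence
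$$\int_{\mathcal Y}(\xi^\top y)_+^2e^{-1/d}dy\ge c\,e^{-1/d_*}d_*^{2(n+m+2)}|\xi|^2\ge c_\alpha|p|^2\Big(H^2\int_{\mathcal A}e^{-1/d}dy\Big)^{1+\alpha}.$$

Define $\mu\ge0$ by $\mu^2=\int_{p^\top\gamma\ge0}(\theta-\tau)_+^2H^2\,d\lambda$. Integrating in $(\tau,r)$ and using Hölder's inequality, we get
$$\tfrac12=G_0\ge c_\alpha|p|^2\mu^{2+2\alpha}.$$
The Cauchy-Schwarz inequality also gives $|x|+|k_0|\le C\mu\le Ce^{-1/\theta}$. The three estimates follow, since $|p|\ge1/|x|$ and $\partial_\theta G_0\ge1/T$. $\square$

**Theorem 15.** *Let $f$ be $C^2$ near $(0,0)$ with $f(0,0)=0$, and let $K$ be a closed convex cone. Assume that the linearization $(A,B)$ of $\dot x=f(x,u)$, with controls in $K$, has $T^*<\infty$. Then there is a continuous $K$-valued feedback, defined near $0$ and vanishing at $0$, for which the origin is stable and the settling time has upper limit at most $T^*$ at $0$.*

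**Proof.** Fix $v_0\in\operatorname{int}K$ and $\alpha=1/(8n)$. For small $b,\delta>0$, set
$$k(x)=k_0(x)+b|x|^{5/4}v_0$$
and use the feedback $\delta k(x/\delta)$. After rescaling, the closed loop reads $\dot x=Ax+Bk(x)+g(x)$ on $\Omega$, with $|g|\le C\delta(|x|^2+|k|^2)$. Given $b$, Lemma 14 allows us to choose $\delta$ so that $|g(x)|\le b^2|x|^{3/2}$. For small $b$, the same lemma gives
$$\dot\Theta_0\le-1+Cb|x|^{1/8}\le-\tfrac12. \tag{17}$$
The sets $\{W_0(\theta,\cdot)\le\frac12\}$, $\theta<T$, are compact in $\Omega$. So solutions remain in $\Omega$ until they reach $0$, which happens within time $2T$.

Suppose that the origin is not stable. The compactness argument of Step 2 above produces a nonzero excursion from $0$ to $0$. Start it at $t=0$, extend it by zero, and put $r=\max|x|>0$. Note that $r\le C$.

If $t\ge T^*$ and $x(t)\ne0$, then (17) gives $\Theta_0(x(t))\le Cbr^{1/8}$. By Lemma 14, for small $b$,
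$$|x(t)|\le Cb^2r^2<r/2\qquad(t\ge T^*).$$
Thus $T^*>0$. Since $|\dot x|\le Cr^{1-\alpha}$, we have $|x|\ge r/2$ on a subinterval of $[0,T^*]$ of length $cr^\alpha$.

Take a unit vector $q\in\mathcal N_{T^*}^\circ$. On $[0,T^*]$ we have $-\psi_q^\top k(x)\ge cb|x|^{5/4}|\psi_q|$. Integrating the derivative of $q^\top e^{-At}x(t)$ and using (3), we obtain
$$cb\,r^{5/4+1/8}\le C|x(T^*)|+C\int_0^{T^*}|g|\,dt\le Cb^2r^{3/2}.$$
As $0<r\le C$, this is impossible for small $b$. Hence the origin is stable, and (17) gives the bound on the settling time. $\square$

### 3.5 Existing feedback and convexity

The value functions of [16] are convex, and the usual implicit Lyapunov functions have ellipsoidal sublevel sets. In (15), convexity is given up through the dependence of $\omega$ on $x$. The next result shows that it has to be given up.

**Proposition 16.** *Let $m=1$ and $U=[0,\infty)$, and let $k$ stabilize (1) in some time $T$. There is no bounded function $\Theta:\mathbb R^n\to[0,\infty)$ with $\Theta(0)=0$ and convex sublevel sets such that $\Theta(x(t))\le\Theta(x(0))-t$ along closed-loop solutions as long as $x(t)\ne0$.*

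**Proof.** Suppose that $\Theta$ exists. Put $S_\theta=\{\Theta\le\theta\}\cup\{0\}$ for $\theta\in\mathbb R$, and let $\theta_0$ be the infimum of those $\theta$ for which $S_\theta$ is unbounded. For $\delta>0$,
$$S_{\theta_0+\delta}\subset e^{-2\delta A}S_{\theta_0-\delta}+\mathcal N_{2\delta}.$$
So the recession cone $\Gamma_\delta$ of $\overline{S_{\theta_0+\delta}}$ is nontrivial and contained in $\overline{\mathcal N_{2\delta}}$. The unit vectors of the latter cone tend to $-B/|B|$ as $\delta\to0$. The $\Gamma_\delta$ are closed and nested, so they all contain $-B$.

Hence every outer normal $p$ at a point $x$ of $\overline{S_{\theta_0+\delta}}$ satisfies $p^\top B\ge0$. Closed-loop invariance gives $p^\top(Ax+Bk(x))\le0$, so $p^\top Ax\le0$. By Nagumo's theorem, this closed convex set is invariant under $e^{At}$, $t\ge0$, and so is $\Gamma_\delta$. Thus $\Gamma_\delta$ contains all the vectors $-e^{At}B$, $t\ge0$, and therefore $e^{AT}\mathcal N_T=\mathbb R^n$. This contradicts $\Gamma_\delta\subset\overline{\mathcal N_{2\delta}}$ for small $\delta$. $\square$

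## 4. An example

Consider $\ddot y+y=u$ with $u\ge0$. The functions $\psi_p$ are the sinusoids of period $2\pi$. A nonzero one can be nonpositive on $[0,\theta]$ exactly when $\theta\le\pi$, so $T^*=\pi$.

By Theorem 12, for each $T>\pi$ there is a continuous nonnegative function of $(y,\dot y)$ that makes the equilibrium stable and stops every motion by time $T$, whatever its amplitude. For $T\le\pi$, this is impossible even in open loop. Theorem 15 gives the corresponding local result for the pendulum $\ddot y+\sin y=u$ with $u\ge0$.

## 5. Conclusion

For linear systems with conic control constraints, or polyhedral ones containing zero, continuous time-invariant feedback achieves exactly the same global deadlines as open-loop control. Locally, the construction also stabilizes $C^2$ systems whose linearization is null controllable with controls in a cone. The proof gives no explicit growth rate for the global feedback at infinity. Finding the least such rate, and treating arbitrary unbounded convex control sets, remain open.

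## References

[1] V. Andrieu, L. Praly, A. Astolfi. Homogeneous approximation, recursive observer design, and output feedback. *SIAM J. Control Optim.* 47, 2008.

[2] S. P. Bhat, D. S. Bernstein. Finite-time stability of continuous autonomous systems. *SIAM J. Control Optim.* 38, 2000.

[3] R. F. Brammer. Controllability in linear autonomous systems with positive controllers. *SIAM J. Control* 10, 1972.

[4] F. H. Clarke, Yu. S. Ledyaev, R. J. Stern. Asymptotic stability and smooth Lyapunov functions. *J. Differential Equations* 149, 1998.

[5] J.-M. Coron. On the stabilization in finite time of locally controllable systems by means of continuous time-varying feedback law. *SIAM J. Control Optim.* 33, 1995.

[6] J.-M. Coron, H.-M. Nguyen. Lyapunov functions and finite time stabilization in optimal time for homogeneous linear and quasilinear hyperbolic systems. arXiv:2007.04104, 2020.

[7] W. P. M. H. Heemels, S. J. L. van Eijndhoven, A. A. Stoorvogel. Linear quadratic regulator problem with positive controls. *Internat. J. Control* 70, 1998.

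[8] V. I. Korobov. A general approach to the solution of the bounded control synthesis problem in a controllability problem. *Mat. Sb.* 109, 1979.

[9] M. I. Krastanov, V. M. Veliov. On the stabilizability of control constrained linear systems. *Lecture Notes in Comput. Sci.* 2542, 2003.

[10] J. Kurzweil. On the inversion of Lyapunov's second theorem on stability of motion. *Czechoslovak Math. J.* 6, 1956.

[11] J. Lohéac, E. Trélat, E. Zuazua. Nonnegative control of finite-dimensional linear systems. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 38, 2021.

[12] A. Ovseevich. A local feedback control bringing a linear system to equilibrium. *J. Optim. Theory Appl.* 165, 2015.

[13] A. Polyakov. Nonlinear feedback design for fixed-time stabilization of linear control systems. *IEEE Trans. Automat. Control* 57, 2012.

[14] A. Polyakov, D. Efimov, W. Perruquetti. Finite-time and fixed-time stabilization: implicit Lyapunov function approach. *Automatica* 51, 2015.

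[15] G. V. Smirnov. Stabilization by constrained controls. *SIAM J. Control Optim.* 34, 1996.

[16] W. Weng, Y. Chitour, P. Mason. An optimal control approach to finite-time stabilization of linear systems. arXiv:2610.13451, 2026.

[17] W. Weng, Y. Chitour, P. Mason. Finite-time stabilization of linear systems via optimal control. arXiv:2607.22191, 2026.
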